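\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,theorem,natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\proofstart}{\noindent{\em Proof.} }
\newcommand{\proofend}{\hfill$\square$\medskip}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theorembodyfont{\rm}
\newtheorem{ex}[thm]{Example}

\begin{document}
\title{Consistency and inconsistency of K-optimal designs for Ornstein-Uhlenbeck processes, their superpositions and random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

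\begin{abstract}
A K-optimal design minimizes the condition number of the Fisher information matrix. Under correlated errors this criterion also decides how much information is collected. We determine this amount as the number of available observations grows and the correlation range shrinks. For polynomial regression of any degree on the unit interval, driven by a superposition of Ornstein-Uhlenbeck processes with correlation function $\rho$, K-optimal designs always yield consistent estimators if and only if $x\rho(x)\to\infty$. If $x\rho(x)\to0$, the information converges to an explicit finite limit which does not depend on $\rho$; for a straight line it is the information in three independent observations. If $\rho$ decays like $x^{-\gamma}$ with $0<\gamma<1$, K-optimal designs attain the best possible rate. For a linear trend in any dimension, the information stays bounded for Ornstein-Uhlenbeck sheets and Mat\'ern fields, whereas strong dependence again restores consistency.
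\end{abstract}

\section{Introduction}

The precision with which the trend of a random process or field can be estimated depends on where it is observed. Exact optimal designs for correlated observations are known mainly for simple models driven by an Ornstein-Uhlenbeck (OU) process \citep{ks,dkp}, and most of the general theory is asymptotic. In the approach of \citet{sy} the correlation is fixed and the observations become dense \citep[see also][]{dpz}. \citet{bh} let the correlation range shrink relative to the design region, and \citet{dlpz} extended their results on ordinary least squares to long-range dependent errors. The criteria in all these works reward precision.

K-optimality, introduced by \citet{yz} and developed by \citet{rz} and \citet{myz} for uncorrelated errors, asks instead for the smallest condition number of the Fisher information matrix (FIM). \citet{baran} initiated its study under correlation. For linear trends driven by OU processes and sheets he analysed equidistant, three-point and nine-point designs. He showed that K-optimal design points may collapse, and found in simulations that the K-optimal design has the smaller mean squared error when the correlation is weak. He proposed other regression functions and correlation structures as the next step.

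As \citet{baran} notes, the condition number ignores the scale of the FIM. This is harmless for independent errors, where the sample size fixes the scale. Under correlation, however, many nearby observations can be worth as little as one, so the scale is itself an outcome of the optimization. The basic question is therefore whether K-optimal designs lead to consistent estimators at all. We know of no earlier answer.

In the present paper we answer this question for a class of regression models containing polynomials of every degree, and for all completely monotone correlation functions $\rho$. The optimization runs over all finite designs within the sampling budget, with no condition on their spacing. Consistency is guaranteed precisely when $x\rho(x)\to\infty$. Thus K-optimal designs fail for weakly dependent errors and succeed for strongly dependent ones. We find the limiting FIM when $x\rho(x)\to0$, prove rate optimality for slowly decaying power laws, and show that both phenomena occur for random fields in every dimension.

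The threshold comes from two competing effects. A good design replaces each atom of the uncorrelated K-optimal measure by a cluster of points. Enlarging the clusters pushes those at the boundary into the region, which raises the condition number. It also strengthens the interaction between clusters, which lowers it. When the correlation range is $1/\beta$, these effects have orders $1/\beta$ and $\rho(\beta)$, respectively.

The main technical work is to obtain bounds that hold uniformly over all designs. On an interval we use the Dirichlet form description of inverse correlation matrices, which goes back to \citet{bd}. The nonnegativity of the associated weights is known for convex kernels \citep{ass}, and \citet{as} study their continuous counterparts for completely monotone kernels. For fields the weights may change sign, and we use a commutator estimate for the temperate weight functions of \citet{hor} instead. The theorems are proved in the Appendix.

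\section{Superpositions of Ornstein-Uhlenbeck processes with a regression trend}
\label{sec:proc}

Let the observed process be
\begin{equation}\label{model}
Y(s)=\alpha^\top f(s)+U(\beta s),\qquad s\in\X=[a,b],
\end{equation}
where $f=(f_0,\ldots,f_p)^\top$, $p\geq1$, and $\beta>0$ are known and $\alpha\in\R^{p+1}$ is unknown. The process $U$ is centered, stationary and Gaussian, with unit variance and correlation function
\begin{equation}\label{supou}
\rho(x)=\int_{(0,\infty)}\e^{-\lambda|x|}\,\pi(d\lambda)
\end{equation}
for a probability measure $\pi$. These are the correlation functions of superpositions of OU processes \citep{bn}. They include $\e^{-|x|}$ and $(1+|x|)^{-\gamma}$, $\gamma>0$.

A design is a nonempty finite set $\xi\subset\X$. Its FIM is
\[
\I_\beta(\xi)=H\Gamma^{-1}H^\top,\qquad H:=\big(f(x)\big)_{x\in\xi},\quad \Gamma:=\big(\rho(\beta(x-y))\big)_{x,y\in\xi},
\]
and $\I_\beta(\xi)^{-1}$ is the covariance matrix of the generalized least squares (GLS) estimator. Write $\K(M):=\lmax(M)/\lmin(M)$, with $\K(M):=\infty$ for singular $M$, and put
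\[
\K_\beta(\xi):=\K\big(\I_\beta(\xi)\big),\qquad \K^*_{\beta,n}:=\inf\{\K_\beta(\xi):|\xi|\leq n\}.
\]
The value $n=\infty$ is allowed. Since the infimum need not be attained, we use the following definition. Given any $\beta_k\to\infty$ and $n_k\to\infty$, the designs $\xi_k$ form a {\em K-optimal sequence} if
\[
|\xi_k|\leq n_k\qquad\text{and}\qquad \K_{\beta_k}(\xi_k)\leq\K^*_{\beta_k,n_k}+o(1/\beta_k).
\]
Such sequences always exist, and exact minimizers are a special case. No relation between $n_k$ and $\beta_k$ is assumed. Letting $\beta\to\infty$ amounts to expanding the region and writing the trend in the rescaled variable, as in \citet{bh}.

We call the sequence {\em consistent} if $\lmin(\I_{\beta_k}(\xi_k))\to\infty$, which is equivalent to consistency of the GLS estimator. At the other extreme, if the FIM stays bounded, then so does the Kullback-Leibler divergence between any two parameter values. In that case no estimator of any component of $\alpha$ is consistent.

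Our assumptions on $f$ refer to the uncorrelated problem. For a probability measure $\nu$ on $\X$ let $M(\nu):=\int ff^\top d\nu$ and $\kappa_0:=\inf_\nu\K(M(\nu))$. A minimizer is called a K-optimal measure. We say that the model is {\em regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $f\in C^2[a,b]$, and every nontrivial linear combination of $f_0,\ldots,f_p$ has at most $p$ zeros in $[a,b]$, multiplicities being counted up to three.
\item[(R2)] For some K-optimal measure $\nu^*$, the largest and the smallest eigenvalue of $M^*:=M(\nu^*)$ are simple. The corresponding unit eigenvectors $u$ and $v$ can be chosen so that $u^\top f>0$ on $[a,b]$ and $v^\top f$ changes sign $p$ times along the support of $\nu^*$.
\end{itemize}

\begin{thm}\label{regular}
In a regular model the K-optimal measure is unique and has exactly $p+1$ atoms $a=z_0<\dots<z_p=b$. The following models are regular:
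\begin{itemize}
\item[(i)] $f(s)=(1,s,\ldots,s^p)^\top$ on any $[a,b]\subset[0,\infty)$, for $p\geq1$;
\item[(ii)] $f(s)=(\e^{\lambda_0s},\ldots,\e^{\lambda_ps})^\top$ with $\lambda_0<\dots<\lambda_p$ on any interval, for $p\geq1$;
\item[(iii)] $f(s)=(1,s,\ldots,s^p)^\top$ on $[-1,1]$, for $p\geq2$.
\end{itemize}
\end{thm}

This result is preparatory. In case (iii), the form of the support and the smoothness of the criterion are due to \citet{yz}. We write $w_j:=\nu^*(\{z_j\})$ and $w_{\min}:=\min_jw_j$.

\subsection{Consistency of K-optimal designs}

The next theorem is our main result.

\begin{thm}\label{dichotomy}
For a regular model \eqref{model} with correlation structure \eqref{supou}, all K-optimal sequences are consistent if and only if
\begin{equation}\label{threshold}
\lim_{x\to\infty}x\rho(x)=\infty.
\end{equation}
Moreover, there is a constant $\theta_0>0$, depending only on $f$ and $[a,b]$, such that the FIM is bounded along every K-optimal sequence for which $\beta_k\rho(\theta_0\beta_k)$ is bounded. In particular, if $x\rho(x)$ is bounded, then every K-optimal sequence has bounded FIM.
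\end{thm}

No regular variation of $\rho$ is required. Condition \eqref{threshold} is stronger than long-range dependence in the usual sense: $\rho(x)=1/(1+|x|)$ is not integrable, but its K-optimal designs are inconsistent. The failure is caused by the criterion, since Lemma \ref{clusters} provides consistent designs for every $\rho$ of the form \eqref{supou}.

\subsection{The amount of information}

Below the threshold, the limiting information does not depend on the correlation function or on the sampling budget.

\begin{thm}\label{limit}
For a regular model \eqref{model} with correlation structure \eqref{supou} and $x\rho(x)\to0$, every K-optimal sequence satisfies
\[
\lim_{k\to\infty}\I_{\beta_k}(\xi_k)=\frac{M^*}{w_{\min}}=\sum_{j=0}^p\frac{w_j}{w_{\min}}f(z_j)f(z_j)^\top .
\]
\end{thm}

In effect, the lightest atom of $\nu^*$ is observed exactly once.

\begin{ex}\label{line}
For the straight line on $[0,1]$, weight $w$ at the point $1$ and weight $1-w$ at $0$ give $(\tr M)^2/\det M=(1+w)^2/(w(1-w))$. This ratio is an increasing function of $\K(M)$ and is smallest at $w=1/3$. Hence, for the OU process,
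\[
\I_{\beta_k}(\xi_k)\to\begin{bmatrix}3&1\\1&1\end{bmatrix}.
\]
The variances of the estimated intercept and slope tend to $1/2$ and $3/2$, however many observations are available. For quadratic regression on $[-1,1]$ the weights at $-1,0,1$ are $1/6,2/3,1/6$, so the limit is the information in six independent observations.
\end{ex}

For power laws above the threshold, K-optimal designs lose at most a constant factor.

\begin{thm}\label{rate}
Consider a regular model \eqref{model} with correlation structure \eqref{supou}, where $\rho$ is regularly varying at infinity with index $-\gamma$, $0<\gamma<1$. Put $m_k:=\min\{n_k,1/\rho(\beta_k)\}$. Then every design with at most $n_k$ points has a FIM of norm $O(m_k)$. Along every K-optimal sequence, all eigenvalues of the FIM are of exact order $m_k$.
\end{thm}

For $\rho(x)=(1+|x|)^{-\gamma}$, the information in a K-optimal design therefore converges to $M^*/w_{\min}$ if $\gamma>1$, is bounded if $\gamma=1$, and has order $\min\{n,\beta^\gamma\}$ if $\gamma<1$.

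Theorems \ref{dichotomy}, \ref{limit} and \ref{rate} also hold for restricted designs, which must contain $a$ and $b$. Indeed, all comparison designs in the proofs contain these points.

\section{Ornstein-Uhlenbeck sheets and other random fields with a regression trend}

Now let the design space in \eqref{model} be a convex polytope $\X\subset\R^d$ with nonempty interior, and let $U$ be a stationary Gaussian field with unit variance and correlation function
\[
\rho(x)=\int_{\R^d}\e^{i\omega\cdot x}g(\omega)\,d\omega .
\]
We assume that $f$ is infinitely differentiable near $\X$, that $f(x)\neq0$ on $\X$, and that its components are linearly independent on $\X$. Designs are arbitrary finite subsets of $\X$, not necessarily grids. The constant $\kappa_0$, K-optimal measures and K-optimal sequences are defined as before. Regularity is replaced by the following condition.
\begin{itemize}
\item[(V)] There are positive semidefinite matrices $A_1,A_2$ of trace one and a finite set $Z\subset\X$ with these properties. The function $q:=f^\top(A_1-\kappa_0A_2)f$ is nonnegative on $\X$; for some $c>0$ we have $q(x)\geq c\dist(x,Z)$ for $x\in\X$ near $Z$; and every K-optimal measure gives positive mass to $Z$.
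\end{itemize}
By Section \ref{app:regular}, the regular models on an interval satisfy (V) with $Z=\{a\}$. The spatial model of \citet{baran} also satisfies it, in any dimension.

\begin{ex}\label{cube}
Let $f(x)=(1,x_1,\ldots,x_d)^\top$ on $[0,1]^d$ and put $r:=\sqrt{d+1}$. The symmetric matrix representing $\sum_ix_i(1-x_i)$ as a quadratic form in $f$ has trace $-d$ and a single positive eigenvalue, $(r-1)/2$. Splitting it into its positive and negative parts gives
\[
q(x):=\frac2{r-1}\sum_{i=1}^dx_i(1-x_i)=f(x)^\top\big(A_1-(2r+3)A_2\big)f(x),
\]
with $A_1,A_2$ positive semidefinite of trace one. Consequently
\[
\lmax(M(\nu))-(2r+3)\lmin(M(\nu))\geq\int q\,d\nu\geq0 .
\]
Let $\nu^*$ be proportional to $r\delta_0+(1+r)^2B$, where $B$ is the law of $d$ independent Bernoulli variables with mean $1/(1+r)$. Then $M(\nu^*)$ is proportional to $r\,\mathrm{Id}+yy^\top$ with $y=(1+r,1,\ldots,1)^\top$, and its condition number is $2r+3$. Hence $\kappa_0=3+2\sqrt{d+1}$, every K-optimal measure is carried by the vertices, and (V) holds with $Z=\{0,1\}^d$.
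\end{ex}

\subsection{Weakly dependent fields}

Assume that for some $\ell>0$
\begin{equation}\label{temperate}
0<g(\omega+h)\leq(1+|h|)^{2\ell}g(\omega)\qquad\text{for all }\omega,h\in\R^d .
\end{equation}
This holds for the Mat\'ern densities, proportional to $(1+|\omega|^2)^{-s}$, of every smoothness. It is preserved by tensor products, finite mixtures and linear changes of coordinates. In particular, it holds for all OU sheets.

\begin{thm}\label{weakfield}
Under (V) and \eqref{temperate} there are positive constants $c,C,\beta_0,n_0$ such that, for $\beta\geq\beta_0$, every design satisfies
\begin{equation}\label{tradeoff}
\K_\beta(\xi)\geq\kappa_0+\frac{c\,\lmax(\I_\beta(\xi))^{1/d}-C}{\beta},
\end{equation}
whereas $\K^*_{\beta,n}\leq\kappa_0+C/\beta$ for $n\geq n_0$. Along every K-optimal sequence, the eigenvalues of the FIM eventually lie between two positive constants.
\end{thm}

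\subsection{Strongly dependent fields}

For the opposite case we assume the following.
\begin{itemize}
\item[(L)] We have $g(\omega)\geq c(1+|\omega|)^{-2\ell}$ for some $c,\ell>0$. For some $0<\gamma<1$, $|x|^\gamma\rho(x)\to c_\rho>0$ as $|x|\to\infty$. Outside a ball $\rho$ is smooth, and each of its partial derivatives is $O(|x|^{-\gamma})$.
\end{itemize}
An example is $(1+|x|)^{-\gamma}$, which is a scale mixture of the Mat\'ern correlations $\e^{-\lambda|x|}$.

\begin{thm}\label{strongfield}
For the linear trend on $[0,1]^d$ and a correlation function satisfying (L), every K-optimal sequence is consistent.
\end{thm}

\section{Comparison with D-optimal designs}

Let $\xi_k$ be a K-optimal sequence. Let $\xi_k'$ be a design with at most $n_k$ points for which $\det\I_{\beta_k}(\xi_k')$ is at least half of its supremum over such designs. Following \citet{baran}, we compare the two designs through the ratio of the mean squared errors of their GLS estimators,
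\[
\mathrm{Eff}_k:=\frac{\tr\I_{\beta_k}(\xi_k)^{-1}}{\tr\I_{\beta_k}(\xi'_k)^{-1}} .
\]
This ratio does not depend on the normalization of the error variance. Large values are unfavourable to the K-optimal design.

\begin{thm}\label{eff}
Under the assumptions of Theorem \ref{weakfield}, $\mathrm{Eff}_k$ is of exact order $\min\{n_k,\beta_k^d\}$. Under the assumptions of Theorem \ref{rate}, it is of exact order one.
\end{thm}

Thus the advantage of K-optimal designs observed for OU errors with very few points does not extend to large samples. Their relative loss grows linearly in the sampling budget, until the budget reaches the order $\beta^d$.

\section{Conclusions}

Under correlated errors, the statistical value of K-optimality is decided by the tail of the correlation function. For regular models driven by superpositions of OU processes, the exact condition for consistency is $x\rho(x)\to\infty$. For OU processes, OU sheets and Mat\'ern fields, K-optimal designs collect only a bounded amount of information.

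In these short-range settings the condition number should be minimized subject to a lower bound on the information. The construction in Section \ref{app:weak} shows that any fixed lower bound costs only $O(1/\beta)$ in the condition number. For $d\geq2$, we have not settled the correlation functions lying between \eqref{temperate} and (L).

\appendix
\section{Appendix}

The letters $c,C$ denote positive constants which may change from line to line. In the lemmas of Sections \ref{app:corr}--\ref{app:bounds} they depend only on $f$ and $[a,b]$. We drop the index $k$, and write $\I$ and $\K$ for the FIM and the condition number of the design under discussion.

\subsection{Structure of the inverse correlation matrix}
\label{app:corr}

For a design $\xi$ put
\[
\mu:=\Gamma^{-1}\one,\qquad J_{xy}:=-(\Gamma^{-1})_{xy}\quad(x\neq y),\qquad N=N(\xi):=\sum_{x\in\xi}\mu_x .
\]
We regard $\mu$ as a measure and call $N$ the {\em effective size} of $\xi$. For functions $\phi,\psi$ on $\xi$ we have the identity
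\begin{equation}\label{network}
\phi^\top\Gamma^{-1}\psi=\sum_x\mu_x\phi(x)\psi(x)+\sum_{\{x,y\}}J_{xy}\big(\phi(x)-\phi(y)\big)\big(\psi(x)-\psi(y)\big),
\end{equation}
where the last sum runs over unordered pairs. Also,
\begin{equation}\label{energy}
1/N=\min\{w^\top\Gamma w:\one^\top w=1\},
\end{equation}
so $1\leq N(B)\leq N(\xi)$ for nonempty $B\subset\xi$. These facts hold for any nonsingular correlation matrix. From here to the end of Section \ref{app:rate} we assume \eqref{supou}. Then $\rho$ is log-convex on $[0,\infty)$ and decreases strictly to zero.

\begin{lem}\label{signs}
For every design, $\mu_x\geq0$ and $J_{xy}\geq0$.
\end{lem}

\proofstart
This is the contraction argument of \citet{bd}. We may take $\beta=1$. Since $\Gamma$ is positive definite, by approximation we may also assume that $\pi$ has finite support.

The Fourier transform of $\rho$ is then $G(\omega^2)$, where $G(z)=\sum_j2\pi_j\lambda_j/(\lambda_j^2+z)$. The zeros $-\sigma_j^2$ of $G$ interlace its poles, and $G'<0$ at each of them. Hence
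\[
1/G(z)=a_0+a_1z+\sum_jb_j\frac z{z+\sigma_j^2}
\]
with positive coefficients. The squared reproducing kernel norm of $\rho$ is therefore
\[
a_0\int\phi^2+a_1\int\phi'^2+\sum_j\frac{b_j\sigma_j}4\iint\e^{-\sigma_j|s-t|}\big(\phi(s)-\phi(t)\big)^2ds\,dt .
\]
It does not increase when $\phi$ is replaced by $|\phi|$ or by $\min\{\phi,1\}$. The same is true of $\phi^\top\Gamma^{-1}\phi$, which is the least squared norm of an interpolant. The first operation applied to $\one_{\{x\}}-\one_{\{y\}}$ gives $J_{xy}\geq0$. The second, applied to $\one+\varepsilon\one_{\{x\}}$ with $\varepsilon\downarrow0$, gives $\mu_x\geq0$.
\proofend

For a nonempty finite set $B$, let $\mu^B$ be the weights of $B$ as a design of its own, and define its potential by
\[
P_B(s):=\sum_{x\in B}\mu^B_x\rho(\beta(s-x)).
\]
It equals one on $B$, is convex between consecutive points of $B$, and is convex and monotone on either side of $B$. Hence $0\leq P_B\leq1$ on $\R$. If $B\subset\xi$, then $\Gamma^{-1}P_B$ is the vector $\mu^B$ extended by zeros.

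Put $R(x):=\int_0^x\rho$. For every interval $I$ of length $|I|>0$,
\begin{equation}\label{mass}
N\leq\min\Big\{|\xi|,\frac1{\rho(\beta\operatorname{diam}\xi)}\Big\},\qquad \mu(I)\leq\frac{\beta|I|}{R(\beta|I|)} .
\end{equation}
The first bound follows from $P_\xi=1$ on $\xi$. For the second, integrate $P_\xi\leq1$ over $I$ and use the subadditivity of $R$.

The key estimate controls the coefficients $J_{xy}$ across a point $t$ by the mass on either side of $t$. Define
\[
T(t):=\sum_{x<t<y}J_{xy}\min\{t-x,y-t\},\qquad
\bar\rho_\theta:=\max\{\rho(\beta(y-x)):x,y\in\xi,\ y-x>\theta\},
\]
with $\max\emptyset:=0$. Note that $\bar\rho_\theta\leq\rho(\beta\theta)$.

\begin{lem}\label{cut}
If $\theta>0$ and $N\rho(\beta\theta)\leq1/2$, then for every $t\in[a,b]$,
\[
T(t)\leq2\theta\min\big\{\mu([t-\theta,t)),\,\mu((t,t+\theta])\big\}+2(b-a)N^2\bar\rho_\theta .
\]
\end{lem}

\proofstart
By symmetry it suffices to prove the bound with $\mu((t,t+\theta])$. We may assume that $B:=\xi\cap(-\infty,t]$ is nonempty. Let $h(y):=\max\{\theta,y-t\}$ for $y>t$ and $h(y):=0$ otherwise. Since $h$ vanishes on $B$, we have $h^\top\Gamma^{-1}P_B=0$. By \eqref{network},
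\[
\sum_{x<y}J_{xy}\big(h(y)-h(x)\big)\big(P_B(x)-P_B(y)\big)=\sum_{y>t}\mu_yh(y)P_B(y).
\]
Along $\xi$, the function $h$ is nondecreasing and $P_B$ is nonincreasing. Thus every term on the left is nonnegative.

On $[t,\infty)$ the potential $P_B$ is convex, decreasing and at most one, and $P_B(t+\theta)\leq N\rho(\beta\theta)\leq1/2$. Therefore $h(y)(1-P_B(y))\geq(y-t)/2$ for $y>t$, and the left side is at least $T(t)/2$.

On the right, $h(y)P_B(y)\leq\theta$ for $y\leq t+\theta$, and $h(y)P_B(y)\leq(b-a)N\bar\rho_\theta$ for the other design points.
\proofend

\subsection{Proof of Theorem \ref{regular}}
\label{app:regular}

Put $\lambda_*:=\lmin(M^*)$ and
\[
A:=uu^\top-\kappa_0vv^\top,\qquad \phi_\pm:=(u\pm\sqrt{\kappa_0}\,v)^\top f,\qquad q:=f^\top Af=\phi_+\phi_- .
\]
For every positive definite $M$,
\begin{equation}\label{dual}
\big(\K(M)-\kappa_0\big)\lmin(M)\geq\tr(AM).
\end{equation}
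The extreme eigenvalues of $M^*$ are simple and $\tr(AM^*)=0$, so near $M^*$ we have
\begin{equation}\label{taylor}
\K(M)=\kappa_0+\tr(AM)/\lambda_*+O(\|M-M^*\|^2).
\end{equation}

\noindent{\em Support and uniqueness.}
Perturbing $\nu^*$ towards a point mass shows that $q\geq0$. Since $\int q\,d\nu^*=0$, the function $q$ vanishes on the support of $\nu^*$, which has at least $p+1$ points. As $\phi_++\phi_->0$, the two factors are nonnegative and have no common zero.

By (R1) they have at most $2p$ zeros in total, and each interior zero counts at least twice. Hence the zero set of $q$ is $Z=\{a=z_0<\dots<z_p=b\}$. The endpoints are simple zeros and the other points are exactly double zeros. In particular,
\begin{equation}\label{growth}
q(s)\geq c\dist(s,Z)^2\ \text{ on }[a,b],\qquad q'(a)>0>q'(b).
\end{equation}

If $\nu$ is any K-optimal measure, then \eqref{dual} shows that it is carried by $Z$ and that $u$ is an eigenvector of $M(\nu)$. Thus $\sum_j\nu(\{z_j\})\,(u^\top f(z_j))f(z_j)$ is a multiple of $u$. The vectors $f(z_j)$ form a basis by (R1), so $\nu=\nu^*$.

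So far the sign changes in (R2) have not been used. They say that neighbouring points of $Z$ are zeros of different factors $\phi_\pm$.

\medskip\noindent{\em Cases (i) and (ii).}
In all three examples (R1) is classical, and a K-optimal measure exists by compactness. We use the Gantmacher-Krein theorem \citep[Chapter 5]{pinkus}. It states that a matrix with all minors positive has simple eigenvalues, and that the eigenvectors of the largest and smallest eigenvalues have positive and strictly alternating coordinates, respectively.

In cases (i) and (ii), all minors of $M^*$ are positive, by the Cauchy-Binet formula and the positivity of generalized Vandermonde determinants. This gives all of (R2) except the sign changes, so $\nu^*$ has $p+1$ atoms.

Write $M^*=FF^\top$ with $F_{ij}=\sqrt{w_j}f_i(z_j)$, and let $D:=\operatorname{diag}((-1)^j)$. The minors of $F$ are nonnegative, so $D(F^\top F)^{-1}D$ has nonnegative entries. Its largest eigenvalue is simple, with eigenvector $DF^\top v$. By the Perron-Frobenius theorem this vector has constant sign. Finally, $v^\top f(z_j)\neq0$ because $q(z_j)=0$, so these numbers alternate in sign.

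\medskip\noindent{\em Case (iii).}
Since $\lmax$ is convex and $\lmin$ is concave, we may take $\nu^*$ symmetric. Then $M^*$ splits into blocks $M_e$ and $M_o$, belonging to the even and odd powers. As above, all minors of each block are positive.

For even $p$, let $M'$ and $M''$ arise from $M_e$ by deleting its last and its first row and column, respectively. Then $M''\preceq M_o\preceq M'$. The extreme eigenvectors of $M_e$ have no zero coordinate, so the spectrum of $M_o$ lies strictly between the extreme eigenvalues of $M_e$.

For odd $p\geq3$, put $\tilde f(s):=(1,s^2,\ldots,s^{p-1})^\top$, so that $M_e-M_o=\int(1-s^2)\tilde f\tilde f^\top d\nu^*$. Testing with the positive eigenvector of $M_o$ gives $\lmax(M_e)>\lmax(M_o)$. Also $\lmin(M_o)\leq\lmin(M_e)$. If equality held, then for the corresponding eigenvector $y$ of $M_e$ the function $y^\top\tilde f$ would vanish on the support of $\nu^*$ in $(-1,1)$. The eigenvalue equation would make $y$ a multiple of $\tilde f(1)=\one$. This is impossible, since $y$ is orthogonal to a positive vector.

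For either parity the extreme eigenvalues of $M^*$ are thus simple, $u^\top f>0$, and $v^\top f$ has the parity of $p$. Apply the Perron-Frobenius argument above to the block containing $\lambda_*$. It shows that $v^\top f$ alternates along the nonnegative atoms. By parity it alternates along all of them.
\proofend

\subsection{Bounds on the condition number}
\label{app:bounds}

Put $\delta:=\min_j(z_{j+1}-z_j)$ and $Q:=\sum_x\mu_xq(x)$.

\begin{lem}\label{compare}
If $N\rho(\beta\theta)\leq1/2$, then
\begin{equation}\label{matrix}
\Big\|\I-\sum_x\mu_xf(x)f(x)^\top\Big\|\leq C\big(\theta^2N+N^2\bar\rho_\theta\big).
\end{equation}
If in addition $\theta\leq\delta/4$, then
\begin{equation}\label{trace}
|\tr(A\I)-Q|\leq C\big(\theta Q+N^2\bar\rho_\theta\big).
\end{equation}
\end{lem}

\proofstart
By \eqref{network}, the left side of \eqref{matrix} is at most $C\sum_{x<y}J_{xy}(y-x)^2=4C\int_a^bT$. Integrating Lemma \ref{cut} proves \eqref{matrix}.

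For \eqref{trace}, write
\[
\tr(A\I)-Q=\sum_{x<y}J_{xy}\Delta_{xy},\qquad
\Delta_{xy}:=\big(\phi_+(y)-\phi_+(x)\big)\big(\phi_-(y)-\phi_-(x)\big).
\]
Let $W(t):=\min\{1,|t-z_1|,\ldots,|t-z_{p-1}|\}$. The derivatives $\phi_\pm'$ are Lipschitz, and their product vanishes at $z_1,\ldots,z_{p-1}$. Hence
\[
|\Delta_{xy}|\leq C(y-x)^2\big(W(t)+y-x\big)\qquad\text{for all }t\in[x,y].
\]
The middle half of $[x,y]$ contains a set of measure at least $(y-x)/4$ on which $W(t)\geq\min\{1,(y-x)/(8p)\}$. Integrating over this set gives
\[
|\Delta_{xy}|\leq C\int_x^yW(t)\min\{t-x,y-t\}\,dt .
\]
Therefore $|\tr(A\I)-Q|\leq C\int_a^bWT$.

For each $t$, apply Lemma \ref{cut} with the interval $I_t$ on the side of $t$ facing away from the nearest point of $Z$. It remains to check that
\[
\int_a^bW(t)\one\{y\in I_t\}\,dt\leq Cq(y)\qquad\text{for }y\in[a,b].
\]
If $\dist(y,Z)\geq\delta/4$, this holds because $q(y)\geq c$. If $|y-z_j|<\delta/4$, then $y\in I_t$ forces $t$ to lie between $z_j$ and $y$. The integral is then at most $|y-z_j|^2/2$ for an interior $z_j$, and at most $|y-z_j|$ for an endpoint. Now use \eqref{growth}.
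\proofend

Fix $\theta_0\leq\delta/4$ so small that $C\theta_0\leq1/2$ in \eqref{trace}. One more smallness condition on $\theta_0$ is imposed in Section \ref{app:main}.

By \eqref{network} we have $u^\top\I u\geq cN$, so
\begin{equation}\label{lminN}
\K\leq2\kappa_0\quad\text{implies}\quad\lmin(\I)\geq cN .
\end{equation}
If also $N\rho(\beta\theta_0)\leq1/2$, then $\lmax(\I)\leq CN$ by \eqref{matrix}. Moreover, \eqref{dual} and \eqref{trace} give $(\K-\kappa_0)\lmin(\I)\geq Q/2-CN^2\bar\rho_{\theta_0}$. Under these two conditions, therefore,
\begin{equation}\label{lower}
\K-\kappa_0\geq-CN\bar\rho_{\theta_0}\qquad\text{and}\qquad Q/N\leq C\big((\K-\kappa_0)_++N\bar\rho_{\theta_0}\big).
\end{equation}

The next lemma supplies the comparison designs.

\begin{lem}\label{clusters}
Let $r\leq\delta/4$ and $\xi=B_0\cup\dots\cup B_p$, where $B_j\subset[z_j-r,z_j+r]\cap[a,b]$ and $N(B_j)=\tau w_j$. Put $\eta:=\tau\rho(\beta(\delta-2r))$ and $\eta':=\tau\rho(\beta(\delta+2r))$. If $r+\eta\leq c$, then
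\[
\|\I/\tau-M^*\|\leq C(r+\eta)\qquad\text{and}\qquad \K\leq\kappa_0+Cr+C\eta^2-c\eta' .
\]
\end{lem}

\proofstart
On $\xi$ write $P_{B_j}=\one_{B_j}+h_j$, where $0\leq h_j\leq\eta$. The identity $\one^\top\Gamma^{-1}P_{B_j}=\tau w_j$ gives $N\leq\tau$ and $\mu(B_j)=\tau w_j+O(\tau\eta)$.

For $i\neq j$, let $\bar J_{ij}$ be the sum of $J_{xy}$ over $B_i\times B_j$. From $\one_{B_i}^\top\Gamma^{-1}P_{B_j}=0$ and \eqref{network},
\[
\bar J_{ij}=\one_{B_i}^\top\Gamma^{-1}h_j=\sum_{x\in B_i}\mu_xh_j(x)+O\Big(\eta\sum_{l\neq i}\bar J_{il}\Big).
\]
Summing over $j$ shows that $\bar J_{ij}=O(\tau\eta)$. If $|z_i-z_j|=\delta$, then $h_j\geq w_j\eta'$ on $B_i$, and so $\bar J_{ij}\geq\tau(c\eta'-C\eta^2)$.

Lemma \ref{cut} with $\theta=\delta-2r$ gives $T\leq C\tau$. Integrating over the $r$-neighbourhood of $Z$, we see that the sum of $J_{xy}(y-x)^2$ over pairs in the same cluster is $O(\tau r)$. Hence
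\[
\I=\sum_j\mu(B_j)f(z_j)f(z_j)^\top+\sum_{i<j}\bar J_{ij}\big(f(z_i)-f(z_j)\big)\big(f(z_i)-f(z_j)\big)^\top+O(\tau r).
\]
This proves the first bound. Since $q(z_j)=0$, it also gives
\[
\tr(A\I)=-\sum_{i<j}\bar J_{ij}\big(\phi_+(z_i)\phi_-(z_j)+\phi_-(z_i)\phi_+(z_j)\big)+O(\tau r).
\]
Each bracket is nonnegative, and by (R2) it is positive for neighbouring atoms. Now apply \eqref{taylor} to $\I/\tau$.
\proofend

The effective size of $l\geq2$ equidistant points depends continuously on their spacing. It tends to $1$ as the spacing tends to zero, by \eqref{mass}, and to $l$ as the spacing tends to infinity. So for each fixed $\tau\geq1/w_{\min}$ there are equidistant sets $E_j\subset[0,\infty)$, possibly singletons, which contain $0$ and have effective size $\tau w_j$ at $\beta=1$.

We denote by $\xi^\tau$ the design with clusters $z_j+E_j/\beta$ for $j<p$, and $b-E_p/\beta$. It has a fixed number of points, and Lemma \ref{clusters} applies with $r=O(1/\beta)$. Comparison with $\xi^\tau$ shows that every K-optimal sequence satisfies $\limsup\K\leq\kappa_0$. In particular, \eqref{lminN} eventually applies to it.

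\subsection{Proof of Theorem \ref{dichotomy}}
\label{app:main}

\noindent{\em Bounded information.}
Suppose that $\beta\rho(\theta_0\beta)$ is bounded. Comparison with $\xi^\tau$ gives $\K\leq\kappa_0+O(1/\beta)$. Either $R(\infty)=\infty$, or $\rho$ is integrable and then $x\rho(x)\to0$ by monotonicity. In both cases
\begin{equation}\label{ratio}
\beta\rho(\theta_0\beta)/R(\ell)\to0\qquad\text{for every sequence }\ell\to\infty .
\end{equation}
Taking $\ell=\beta(b-a)$ and using \eqref{mass}, we get $N\rho(\theta_0\beta)\to0$. Thus \eqref{lower} applies and gives
\begin{equation}\label{Qupper}
Q/N\leq C/\beta+CN\rho(\theta_0\beta)\to0 .
\end{equation}
Consequently, the probability measures $\mu/N$ concentrate on $Z$.

Choose a vector $y$ with $y^\top f(z_0)=1$ and $y^\top f(z_j)=0$ for $j\geq1$. By \eqref{lminN} and \eqref{matrix},
\[
c\leq y^\top\I y/N\leq\mu([a,a+\delta/2])/N+C\theta_0^2+o(1),
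\]
where $c$ and $C$ depend only on $f$ and $[a,b]$. Our last condition on $\theta_0$ is that $C\theta_0^2\leq c/2$. Then eventually $\mu([a,a+\delta/2])\geq2c_1N$ for some $c_1>0$.

Suppose that $N\to\infty$ along a subsequence. The function $x/R(x)$ increases from $1$ to $\infty$, so we can define $\ell\to\infty$ by $\ell/R(\ell)=c_1N$. By \eqref{mass}, the interval $[a,a+\ell/\beta]$ has mass at most $c_1N$. Hence $(a+\ell/\beta,a+\delta/2]$ has mass at least $c_1N$, and \eqref{growth} yields
\[
Q/N\geq c\ell/\beta=cc_1NR(\ell)/\beta .
\]
Together with \eqref{Qupper}, this gives $R(\ell)\leq C/N+C\beta\rho(\theta_0\beta)$, contradicting \eqref{ratio}. So $N$ is bounded, and by \eqref{matrix} so is $\I$.

If \eqref{threshold} fails, choose $x_k\to\infty$ with $x_k\rho(x_k)$ bounded and put $\beta_k:=x_k/\theta_0$. The corresponding K-optimal sequences are inconsistent.

\medskip\noindent{\em Consistency.}
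Assume \eqref{threshold} and put $\varepsilon:=\rho(\delta\beta)$. Then $\varepsilon\to0$ and $\beta\varepsilon\to\infty$. Log-convexity and $\rho(0)=1$ give $\rho(tx)\leq\rho(x)^t$ for $0\leq t\leq1$, and the reverse inequality for $t\geq1$. Therefore
\begin{equation}\label{stable}
\rho(\beta(\delta\pm2r))/\varepsilon\to1\qquad\text{whenever }r\log(1/\varepsilon)\to0 .
\end{equation}
This applies to $r=O(1/\beta)$. By Lemma \ref{clusters}, $\limsup(\K_\beta(\xi^\tau)-\kappa_0)/\varepsilon\leq-c\tau$. Since $\tau$ is arbitrary, every K-optimal sequence satisfies
\begin{equation}\label{gain}
(\K-\kappa_0)/\varepsilon\to-\infty .
\end{equation}

Suppose that $N\leq N_0$ along a subsequence. Then \eqref{lower} applies and gives $Q=O(\rho(\theta_0\beta))=O(\varepsilon^{\theta_0/\delta})$. Choose $x_0$ with $N_0\rho(x_0)\leq1/2$. For each $x\in\xi$, the identity $P_\xi(x)=1$ shows that mass at least $1/2$ lies within distance $x_0/\beta$ of $x$. By \eqref{growth}, every design point thus lies within distance
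\[
r:=x_0/\beta+C\sqrt Q
\]
of $Z$, and $r\log(1/\varepsilon)\to0$.

Eventually, two design points more than $\theta_0$ apart are at least $\delta-2r$ apart. By \eqref{stable} we then have $\bar\rho_{\theta_0}\leq2\varepsilon$, and \eqref{lower} gives $\K-\kappa_0\geq-CN_0\varepsilon$. This contradicts \eqref{gain}. Hence $N\to\infty$, and \eqref{lminN} proves consistency.
\proofend

\subsection{Proof of Theorem \ref{limit}}

At $\beta=1$, let $\capa(\ell)$ be the supremum of $N(E)$ over finite sets $E\subset[0,\ell]$. By \eqref{energy} and Lemma \ref{signs}, its reciprocal is the infimum of $\iint\rho(\ell(x-y))\,d\sigma\,d\sigma$ over finitely supported probability measures $\sigma$ on $[0,1]$. As $\rho$ is uniformly continuous, $\capa$ is continuous. It is nondecreasing, with $\capa(0)=1$ and $\capa(\infty)=\infty$.

We first show that an interval is the best shape for a boundary cluster. The expansion in nested potentials used below is a discrete form of an idea of M.~G.~Krein \citep[see][]{gk}.

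\begin{lem}\label{shape}
Let $\sigma\geq0$ be a finitely supported measure on $[0,\infty)$ with $\sum_y\sigma_y\rho(s-y)\leq1$ for all $s\in\R$. If its total mass $|\sigma|$ exceeds $\capa(\ell)$ for some $\ell>0$, then $\sum_yy\sigma_y\geq|\sigma|\ell/2$.
\end{lem}

\proofstart
Move the atoms to the nearest multiples of $h:=\ell/l$, where $l$ is a large integer. Dividing $\sigma$ by a factor which tends to one as $l\to\infty$ preserves the hypotheses. We may therefore assume that $\sigma$ is carried by $\{0,h,2h,\ldots\}$.

Put $G_j:=\{0,h,\ldots,jh\}$ and $D_j:=1-P_{G_j}\geq0$, with $\beta=1$. The function $D_j$ vanishes on $G_j$, is positive beyond $jh$, and is concave on $[jh,\infty)$. Define $a_0,a_1,\ldots$ recursively by requiring $\sum_ja_jD_j(y)=y$ at all grid points.

These coefficients are nonnegative. Clearly $a_0>0$. If $a_0,\ldots,a_{i-1}\geq0$, then $\sum_{j<i}a_jD_j$ is concave on $[(i-1)h,\infty)$ and agrees with the identity at $(i-1)h$ and $ih$. Its value at $(i+1)h$ is thus at most $(i+1)h$, so $a_i\geq0$.

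For $j<l$, the symmetry of $\rho$ gives $\sum_y\sigma_yD_j(y)\geq|\sigma|-N(G_j)$. Equality holds when $\sigma$ is replaced by $\mu^{G_l}$. Since $|\sigma|\geq N(G_l)$,
\[
\frac{\sum_yy\sigma_y}{|\sigma|}\geq\sum_{j<l}a_j\Big(1-\frac{N(G_j)}{N(G_l)}\Big)=\frac{\sum_yy\mu^{G_l}_y}{N(G_l)}=\frac\ell2 .
\]
The last equality holds because $G_l$ is symmetric about its midpoint.
\proofend

By Section \ref{app:main}, $N$ is bounded. Pass to a subsequence along which $N\to\tau$ and $\mu/N$ converges weakly. For each fixed $\theta>0$ we have $N^2\bar\rho_\theta=o(1/\beta)$. Since $\theta$ can be arbitrarily small, Lemma \ref{compare} gives
\begin{equation}\label{sharp}
\I-\sum_x\mu_xf(x)f(x)^\top\to0,\qquad \tr(A\I)=(1+o(1))Q+o(1/\beta).
\end{equation}
As $\limsup\K\leq\kappa_0$, the limit of $\mu/N$ is a K-optimal measure. It equals $\nu^*$ by Theorem \ref{regular}, so $\I\to\tau M^*$.

Evaluating $P_\xi=1$ at design points which converge to $z_j$ shows that $\tau w_j\geq1$. Hence $\tau\geq\tau_0:=1/w_{\min}$.

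Suppose that $\tau>\tau_0$. For $j\in\{0,p\}$ choose $\ell_j<\ell_j'$ with
\[
\tau_0w_j<\capa(\ell_j)\leq\capa(\ell'_j)<\tau w_j .
\]
Restrict $\mu$ to an arbitrarily small fixed neighbourhood of $z_j$, and apply Lemma \ref{shape} in the variable $\beta|x-z_j|$. With \eqref{dual} and \eqref{sharp} this yields
\[
\liminf\beta(\K-\kappa_0)\geq\frac1{2\lambda_*}\sum_{j\in\{0,p\}}w_j|q'(z_j)|\,\ell'_j .
\]

On the other hand, a sufficiently fine equidistant grid in $[0,\ell_j]$ has effective size above $\tau_0w_j$. Shrinking it, we can construct $\xi^{\tau_0}$ with $E_j\subset[0,\ell_j]$ for $j\in\{0,p\}$. The correlation matrix of this design converges to a block diagonal matrix, so its weights converge to those of the sets $E_j$. For $j\in\{0,p\}$ the latter have mean at most $\ell_j/2$, by symmetry. The interior clusters contribute $O(\beta^{-2})$ to $Q$.

For $\xi^{\tau_0}$, relation \eqref{sharp} holds again, and Lemma \ref{clusters} gives $\I/\tau_0=M^*+O(1/\beta)$. By \eqref{taylor},
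\[
\limsup\beta\big(\K_\beta(\xi^{\tau_0})-\kappa_0\big)\leq\frac1{2\lambda_*}\sum_{j\in\{0,p\}}w_j|q'(z_j)|\,\ell_j .
\]
This contradicts K-optimality. Hence $\tau=\tau_0$ for every convergent subsequence.
\proofend

\subsection{Proof of Theorem \ref{rate}}
\label{app:rate}

By \eqref{mass} and regular variation, every design with at most $n$ points has $N\leq Cm$. It also satisfies $N\rho(\beta\theta)\leq1/2$ for a sufficiently large fixed $\theta$. Thus \eqref{matrix} gives $\lmax(\I)\leq Cm$.

For the lower bound put $\tau:=\varepsilon m$, with a small fixed $\varepsilon>0$, and $s:=\tau\rho(\beta)\leq\varepsilon$. Define $\ell$ by $R(\ell)/\ell=1/(4\tau)$. Take $l:=\lceil2\tau\rceil$ points with spacing $\ell/(l\beta)$. Using equal weights in \eqref{energy}, we see that the reciprocal of their effective size is at most
\[
1/l+2R(\ell)/\ell\leq1/\tau .
\]
By shrinking this set we obtain clusters of effective sizes $\tau w_j$ and diameter at most $r:=\ell/\beta$. We place them at the points $z_j$ as in $\xi^\tau$. For small $\varepsilon$ they eventually contain at most $n$ points in total.

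We use two standard facts \citep[Section 1.5]{bgt}. Karamata's theorem gives $R(\ell)\sim\ell\rho(\ell)/(1-\gamma)$. Hence $\rho(\beta)/\rho(\ell)\leq Cs$, and in particular $\ell<\beta$. For fixed $\gamma'\in(\gamma,1)$, Potter's bound gives $r^{\gamma'}\leq2\rho(\beta)/\rho(\ell)\leq Cs$ eventually.

In Lemma \ref{clusters} both $\eta$ and $\eta'$ are of order $s$, with constants independent of $\varepsilon$. Therefore, once $\varepsilon$ is small enough,
\[
\K^*_{\beta,n}\leq\kappa_0+Cs^{1/\gamma'}+Cs^2-cs\leq\kappa_0-cs/2 .
\]
Since $\beta s\to\infty$, a K-optimal sequence satisfies $\K\leq\kappa_0-cm\rho(\beta)$. Either $N\rho(\theta_0\beta)>1/2$, or \eqref{lower} gives $N\rho(\theta_0\beta)\geq cm\rho(\beta)$. In both cases $N\geq cm$, and \eqref{lminN} completes the proof.
\proofend

\subsection{Proof of Theorem \ref{weakfield}}
\label{app:weak}

Constants may now depend on $f$, $\X$ and $g$. The weights $\mu_x$ need not be nonnegative, and the following lemma replaces them by a probability measure.

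\begin{lem}\label{positive}
Assume \eqref{temperate} and $\beta\geq1$. Every design satisfies $N\leq C\min\{|\xi|,\beta^d\}$. Moreover, there is a probability measure $\nu$ on $\X$ such that, for all $z\in\X$ and $r\geq1$,
\[
\|\I/N-M(\nu)\|\leq C/\beta,\qquad \nu\{x:|x-z|\leq r/\beta\}\leq C\big(r^d/N+1/r\big).
\]
\end{lem}

\proofstart
Let $S:=\beta\xi$, and for a function $\phi$ write $\|\phi\|_S^2:=\phi^*\Gamma^{-1}\phi$, using its values on $S$. Define $V:\mathbb C^S\to L^2(\R^d)$ by
\[
(Vw)(\omega):=\sqrt{g(\omega)}\sum_{y\in S}w_y\e^{-i\omega\cdot y}.
\]
Then $V^*V=\Gamma$. If $\Pi$ denotes the orthogonal projection onto the range of $V$, then $\|\phi\|_S=\|\Pi\psi\|$ whenever $V^*\psi=\phi$ on $S$. Since $1/g(\omega)\leq C(1+|\omega|)^{2\ell}$, it follows that
\begin{equation}\label{sobolev}
\|\phi\|_S\leq C\|\phi\|_{H^\ell}\qquad\text{for }\phi\in C_c^\infty(\R^d),
\end{equation}
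where $H^\ell$ is the Sobolev space.

Let $\Omega$ be the unit neighbourhood of $S$. Convolve $\one_\Omega$ with a fixed smooth probability density supported in the unit ball. The result equals one on $S$, so \eqref{sobolev} gives $N\leq C\operatorname{vol}(\Omega)$. This proves the first assertion.

\medskip\noindent{\em A commutator estimate.}
Put $\psi:=V\mu$. Let $\check\psi$ be its unitary inverse Fourier transform, and let $\sigma(dy):=|\check\psi(y)|^2dy$. This measure has total mass $N$. We claim that for $\phi(y)=\int\e^{ih\cdot y}\zeta(dh)$,
\begin{equation}\label{commutator}
\big|\,\|\phi\|_S-\|\phi\|_{L^2(\sigma)}\big|\leq3[\phi]\sqrt N,\qquad [\phi]:=\int\big((1+|h|)^\ell-1\big)|\zeta|(dh).
\end{equation}
To prove it, define
\[
\psi^{j}(\omega):=\int\Big(\frac{g(\omega)}{g(\omega-h)}\Big)^{j/2}\psi(\omega-h)\,\zeta(dh),\qquad j=-1,0,1 .
\]
Here $\psi^0$ is the Fourier transform of $\phi\check\psi$, so $\|\psi^0\|=\|\phi\|_{L^2(\sigma)}$. Next, $\psi^1=V(\phi\mu)$, so $\Pi\psi^1=\psi^1$. Finally, $V^*\psi^{-1}=\phi\,V^*\psi=\phi$ on $S$, so $\|\Pi\psi^{-1}\|=\|\phi\|_S$. By \eqref{temperate} and Minkowski's inequality, $\|\psi^{\pm1}-\psi^0\|\leq[\phi]\sqrt N$. The triangle inequality now gives \eqref{commutator}.

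\medskip\noindent{\em Three applications.}
Let $\chi$ be a fixed smooth compactly supported function, either of $y$ or of one linear coordinate of $y$. If $\phi$ is a translate of $\chi(\cdot/r)$ with $r\geq1$, then $[\phi]\leq C/r$.

First, let $e\cdot y\leq b$, with $|e|=1$, be one of the inequalities defining $\beta\X$. Take $\phi(y)=\chi((e\cdot y-b)/r)$, where $\chi$ is supported in $(0,\infty)$ and equals one on $[1,2]$. Then $\|\phi\|_S=0$, so
\[
\sigma\{y:r\leq e\cdot y-b\leq2r\}\leq CN/r^2 .
\]
Summing over dyadic $r$ gives $\int(e\cdot y-b)_+\,d\sigma\leq CN$. The distance to a polytope is at most a constant times the largest violation of its defining inequalities \citep{hoffman}, and the constant is unchanged by dilation. Hence
\begin{equation}\label{outside}
\int\dist(y,\beta\X)\,\sigma(dy)\leq CN .
\end{equation}

Second, take $\phi(y)=\chi((y-y_0)/r)$ with $\chi=1$ on the unit ball. By \eqref{sobolev} and \eqref{commutator}, every ball of radius $r$ has $\sigma$-mass at most $C(r^d+N/r^2)$.

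Third, extend $f$ to a smooth compactly supported function on $\R^d$. Applying \eqref{commutator} to linear combinations of the components of $f(\cdot/\beta)$ gives
\[
\I=\int f(y/\beta)f(y/\beta)^\top\sigma(dy)+O(N/\beta).
\]

Let $\nu$ be the image of $\sigma/N$ under the map sending $y$ to the point of $\X$ nearest to $y/\beta$. The matrix bound follows from \eqref{outside}, because $ff^\top$ is Lipschitz. A point $y$ which is mapped within $r/\beta$ of $z$ satisfies $|y-\beta z|\leq2r$ or $\dist(y,\beta\X)>r$. The ball estimate and \eqref{outside} give the last assertion.
\proofend

\noindent{\em The lower bound.}
Since $f$ has no zero on $\X$, Lemma \ref{positive} gives $cN\leq\lmax(\I)\leq CN$ for large $\beta$.

Let $\mathcal O$ be a relatively open neighbourhood of $Z$ on which $q\geq c\dist(\cdot,Z)$. There are $\varepsilon_0,c_1>0$ such that, for large $\beta$, the inequality $\K\leq\kappa_0+\varepsilon_0$ implies $\nu(\mathcal O)\geq2c_1$. Otherwise a weak limit of the measures $\nu$ would be K-optimal and give no mass to $\mathcal O$, contrary to (V).

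If $\K>\kappa_0+\varepsilon_0$, then \eqref{tradeoff} holds with a small $c$, because $N\leq C\beta^d$. So assume $\K\leq\kappa_0+\varepsilon_0$. Then $\lmin(\I)/N$ lies between two positive constants, and
\[
(\K-\kappa_0)\frac{\lmin(\I)}N\geq\frac{\tr\big((A_1-\kappa_0A_2)\I\big)}N\geq\int q\,d\nu-\frac C\beta .
\]
Take $r=c_2N^{1/d}$ with a small constant $c_2$. If $N$ exceeds a suitable constant, Lemma \ref{positive} shows that the $r/\beta$-neighbourhood of $Z$ has $\nu$-mass at most $c_1$. Then $\int q\,d\nu\geq cN^{1/d}/\beta$. For smaller $N$ it suffices that $q\geq0$. This proves \eqref{tradeoff}.

\medskip\noindent{\em The upper bound.}
At $\beta=1$, every number $t>2$ is the effective size of a finite subset of any given ray. To see this, put $l:=\lceil t\rceil-1$, so that $l<t<2l$. A pair of points with difference $h$ has effective size $2/(1+\rho(h))$, which tends to $1$ as $h\to0$ and to $2$ as $|h|\to\infty$. Take $l$ translates of this pair, sufficiently far apart. For two suitable values of $h$ their effective size lies on either side of $t$, and continuity gives the claim.

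By Carath\'eodory's theorem there is a K-optimal measure $\nu^*$ with finitely many atoms $z_j$ and weights $w_j$. Fix $\tau$ with all $\tau w_j>2$. Choose a set $E_j$ of effective size $\tau w_j$ on a ray whose direction points from $z_j$ into $\X$, and let $\xi:=\bigcup_j(z_j+E_j/\beta)$.

With $h=\pi x/|x|^2$, condition \eqref{temperate} gives
\[
2|\rho(x)|\leq\int|g(\omega+h)-g(\omega)|\,d\omega=O(1/|x|).
\]
Thus $\Gamma$ is block diagonal up to $O(1/\beta)$, and $\I=\tau M(\nu^*)+O(1/\beta)$. The condition number is locally Lipschitz on positive definite matrices, so $\K\leq\kappa_0+C/\beta$.

Together with \eqref{tradeoff}, this bounds $\lmax(\I)$ along every K-optimal sequence. Finally, $\lmin(\I)\geq cN/\K\geq c$.
\proofend

\subsection{Proof of Theorem \ref{strongfield}}

\noindent{\em The gain from large clusters.}
Let $w^*_x$, $x\in\{0,1\}^d$, be the weights of the measure $\nu^*$ in Example \ref{cube}. They are positive and invariant under permutations of the coordinates. Put
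\[
G:=\sum_{x\neq y}\frac{w^*_xw^*_y}{|x-y|^\gamma}f(x)f(y)^\top,\qquad
b:=G_{0i}-G_{ii}=\frac12\sum_{x\neq y}\frac{w^*_xw^*_y}{|x-y|^\gamma}(x_i-y_i)^2>0 .
\]
The number $b$ does not depend on $i\in\{1,\ldots,d\}$. The $(0,i)$ and $(i,i)$ entries of $G+b\,\mathrm{Id}$ agree, and the functions $1$, $x_i$ and $x_ix_j$ $(i<j)$ are linearly independent on the vertices. Hence $G+b\,\mathrm{Id}=\sum_xw'_xf(x)f(x)^\top$ for some real numbers $w'_x$.

Fix a large $\tau$ and put $\varepsilon:=c_\rho\tau\beta^{-\gamma}$. At each vertex $x$ place a cluster of effective size $\tau(w_x^*+\varepsilon w'_x)$, built from pairs as in Section \ref{app:weak}. Only the difference $h$ within the pairs has to vary with $\beta$, and it stays in a compact set not containing zero. Expanding $\Gamma^{-1}$ about its block diagonal part gives
\[
\I/\tau=\sum_x(w^*_x+\varepsilon w'_x)f(x)f(x)^\top-\varepsilon G+o(\varepsilon)=M(\nu^*)+\varepsilon b\,\mathrm{Id}+o(\varepsilon).
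\]
Since $\kappa_0>1$, we obtain $\K\leq\kappa_0-c\varepsilon+o(\varepsilon)$, with $c$ independent of $\tau$. As $\tau$ is arbitrary, every K-optimal sequence satisfies
\begin{equation}\label{fieldgain}
\beta^\gamma(\K-\kappa_0)\to-\infty .
\end{equation}

\noindent{\em Designs of bounded effective size.}
Suppose that $N\leq N_0$ along a subsequence, and let $S:=\beta\xi$. Choose $x_0$ such that $|\rho(x)|\leq1/(2N_0)$ for $|x|\geq x_0$. By \eqref{energy} with equal weights, an $x_0$-separated subset of $S$ has at most $2N_0$ points.

After passing to a further subsequence, $S$ therefore splits into a fixed number of clusters $B_i$ of bounded diameter. For chosen points $y_i\in B_i$, the distances $r_{ij}:=|y_i-y_j|$, $i\neq j$, tend to infinity. Write $\Gamma=D^{1/2}(\mathrm{Id}+E)D^{1/2}$, where $D$ is the block diagonal part of $\Gamma$.

The blocks of $E$ satisfy $\|E_{ij}\|\leq Cr_{ij}^{-\gamma}$. Indeed, multiply $\rho(y-y')$ by fixed smooth cutoffs around $B_i$ and $B_j$. By (L), the resulting kernel has norm $O(r_{ij}^{-\gamma})$ in $H^\ell\otimes H^\ell$. The lower bound on $g$ shows that a signed measure $w$ on $B_i$ satisfies $\|w\|_{H^{-\ell}}^2\leq Cw^\top\Gamma w$. The estimate follows by duality.

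A chain of $l$ steps from $y_i$ to $y_j$ contains a step of length at least $r_{ij}/l$. As all blocks of $E$ tend to zero, the Neumann series shows that the off-diagonal blocks of $(\mathrm{Id}+E)^{-1}$ are also $O(r_{ij}^{-\gamma})$. Consequently,
\[
\bar J_{ij}:=-\one_{B_i}^\top\Gamma^{-1}\one_{B_j}=O(r_{ij}^{-\gamma}),\qquad \mu(B_i)=N(B_i)+o(1)>0 .
\]

Replace $f(y/\beta)$ on $B_i$ by the constant $F_i:=f(y_i/\beta)$. Inequality \eqref{sobolev} remains valid under (L). Applied with a cutoff, it shows that each component changes by $O(1/\beta)$ in the norm $\|\cdot\|_S$. By \eqref{network},
\[
\I=\sum_i\mu(B_i)F_iF_i^\top+\sum_{i<j}\bar J_{ij}(F_i-F_j)(F_i-F_j)^\top+O(1/\beta).
\]
Each term of the second sum is $O(r_{ij}^{2-\gamma}\beta^{-2})=O(\beta^{-\gamma})$. Hence $\I=NM(\nu)+O(\beta^{-\gamma})$ for a probability measure $\nu$ on $[0,1]^d$. It follows that
\[
\lmax(\I)-\kappa_0\lmin(\I)\geq-C\beta^{-\gamma}.
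\]

The model has an intercept, so $\lmax(\I)\geq N$. Along a K-optimal sequence we therefore have $\lmin(\I)\geq N/\kappa_0$ eventually. Thus $\K-\kappa_0\geq-C\beta^{-\gamma}$, which contradicts \eqref{fieldgain}. So $N\to\infty$, and hence $\lmin(\I)\to\infty$.
\proofend

\subsection{Proof of Theorem \ref{eff}}

Assume first the conditions of Theorem \ref{weakfield}, and put $m:=\min\{n,\beta^d\}$. By Lemma \ref{positive}, every design with at most $n$ points has $\lmax(\I)\leq Cm$.

Choose $p+1$ interior points of $\X$ at which the vectors $f$ are linearly independent. In a small fixed neighbourhood of each, take $\lfloor cm\rfloor$ points of the lattice $\beta^{-1}\mathbb Z^d$. For small $c$ this design has at most $n$ points, and $HH^\top\succeq cm\,\mathrm{Id}$.

By \eqref{temperate}, $\sum_{j\in\mathbb Z^d}g(\omega+2\pi j)\leq C\int g$ uniformly in $\omega$. Hence $\Gamma\preceq C\,\mathrm{Id}$ for this design, and $\lmin(\I)\geq cm$.

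It follows that $\det\I_\beta(\xi')\geq cm^{p+1}$, so all eigenvalues of $\I_\beta(\xi')$ are of exact order $m$. By Theorem \ref{weakfield}, those of the K-optimal design are of exact order one. This proves the first statement.

Under the conditions of Theorem \ref{rate}, the K-optimal design itself shows that $\det\I_{\beta_k}(\xi_k')\geq cm_k^{p+1}$. All eigenvalues of both information matrices are then of exact order $m_k$, which proves the second statement.
\proofend

\begin{thebibliography}{99}

\bibitem[Alfonsi and Schied(2013)]{as} Alfonsi, A. and Schied, A. (2013) Capacitary measures for completely monotone kernels via singular control. {\em SIAM J. Control Optim.} {\bf 51}, 1758--1780.

\bibitem[Alfonsi et al.(2012)]{ass} Alfonsi, A., Schied, A. and Slynko, A. (2012) Order book resilience, price manipulation, and the positive portfolio problem. {\em SIAM J. Financial Math.} {\bf 3}, 511--533.

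\bibitem[Baran(2016)]{baran} Baran, S. (2016) K-optimal designs for parameters of shifted Ornstein-Uhlenbeck processes and sheets. arXiv:1604.05489.

\bibitem[Barndorff-Nielsen(2001)]{bn} Barndorff-Nielsen, O. E. (2001) Superposition of Ornstein-Uhlenbeck type processes. {\em Theory Probab. Appl.} {\bf 45}, 175--194.

\bibitem[Beurling and Deny(1958)]{bd} Beurling, A. and Deny, J. (1958) Espaces de Dirichlet I. Le cas \'el\'ementaire. {\em Acta Math.} {\bf 99}, 203--224.

\bibitem[Bickel and Herzberg(1979)]{bh} Bickel, P. J. and Herzberg, A. M. (1979) Robustness of design against autocorrelation in time I. {\em Ann. Statist.} {\bf 7}, 77--95.

\bibitem[Bingham et al.(1987)]{bgt} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987) {\em Regular Variation.} Cambridge University Press, Cambridge.

\bibitem[Dette et al.(2008)]{dkp} Dette, H., Kunert, J. and Pepelyshev, A. (2008) Exact optimal designs for weighted least squares analysis with correlated errors. {\em Statist. Sinica} {\bf 18}, 135--154.

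\bibitem[Dette et al.(2009)]{dlpz} Dette, H., Leonenko, N., Pepelyshev, A. and Zhigljavsky, A. (2009) Asymptotic optimal designs under long-range dependence error structure. {\em Bernoulli} {\bf 15}, 1036--1056.

\bibitem[Dette et al.(2016)]{dpz} Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016) Optimal designs in regression with correlated errors. {\em Ann. Statist.} {\bf 44}, 113--152.

\bibitem[Gohberg and Krein(1970)]{gk} Gohberg, I. C. and Krein, M. G. (1970) {\em Theory and Applications of Volterra Operators in Hilbert Space.} American Mathematical Society, Providence.

\bibitem[Hoffman(1952)]{hoffman} Hoffman, A. J. (1952) On approximate solutions of systems of linear inequalities. {\em J. Res. Nat. Bur. Standards} {\bf 49}, 263--265.

\bibitem[H\"ormander(1983)]{hor} H\"ormander, L. (1983) {\em The Analysis of Linear Partial Differential Operators II.} Springer, Berlin.

\bibitem[Kise\v l\'ak and Stehl\'{\i}k(2008)]{ks} Kise\v l\'ak, J. and Stehl\'{\i}k, M. (2008) Equidistant and D-optimal designs for parameters of Ornstein-Uhlenbeck process. {\em Statist. Probab. Lett.} {\bf 78}, 1388--1396.

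\bibitem[Mar\'echal et al.(2015)]{myz} Mar\'echal, P., Ye, J. J. and Zhou, J. (2015) K-optimal design via semidefinite programming and entropy optimization. {\em Math. Oper. Res.} {\bf 40}, 495--512.

\bibitem[Pinkus(2010)]{pinkus} Pinkus, A. (2010) {\em Totally Positive Matrices.} Cambridge University Press, Cambridge.

\bibitem[Rempel and Zhou(2014)]{rz} Rempel, M. F. and Zhou, J. (2014) On exact K-optimal designs minimizing the condition number. {\em Comm. Statist. Theory Methods} {\bf 43}, 1114--1131.

\bibitem[Sacks and Ylvisaker(1966)]{sy} Sacks, J. and Ylvisaker, D. (1966) Designs for regression problems with correlated errors. {\em Ann. Math. Statist.} {\bf 37}, 66--89.

\bibitem[Ye and Zhou(2013)]{yz} Ye, J. J. and Zhou, J. (2013) Minimizing the condition number to construct design points for polynomial regression models. {\em SIAM J. Optim.} {\bf 23}, 666--686.

\end{thebibliography}
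\end{document}
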